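\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\etal}{{\em et al.}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\wo}{w_{opt}}
\newcommand{\Ro}{R_{opt}}

\title{\bf Optimality of the Sample Covariance and Necessity of Gross-Exposure Constraints for Vast Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jagannathan and Ma (2003) observed that the sample covariance matrix competes with refined estimators once portfolio weights are constrained. Fan, Zhang and Yu (2008) showed that a bound on gross exposure keeps its estimation errors from accumulating. This leaves open whether another estimator could do much better, and whether a different kind of constraint could do as well. We answer both questions for all convex constraints, under independent sub-Gaussian returns. For every constraint and every covariance matrix, the excess risk of the sample portfolio is within a constant factor, plus a term of order $1/n$, of what any rule can guarantee. This holds even against rules that know every covariance up to the order of the sampling error. Consequently, the sample portfolio is minimax rate optimal over markets with bounded volatilities, whatever the constraint, and we give a geometric formula for the rate. We then prove a converse to the theorem of Fan, Zhang and Yu. A convex constraint on $p$ assets can be optimized from $(\log p)^{O(1)}$ observations if and only if, apart from positions in $(\log p)^{O(1)}$ fixed funds, its gross exposure is $(\log p)^{O(1)}$. Both directions hold in finite samples with sharp exponents. For constraints that treat the assets symmetrically, we obtain the minimax rate explicitly, including its logarithmic factors.
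\end{abstract}

\section{Introduction}

The portfolio theory of Markowitz (1952) takes the covariance matrix of returns as given. In practice the matrix is estimated, often for thousands of assets from a few hundred observations. The optimizer then favors the directions in which risk happens to be underestimated, and the selected portfolio can be far riskier than it appears (El Karoui, 2010).

One remedy is to improve the estimator, by shrinkage (Ledoit and Wolf, 2004) or by factor structure (Fan, Fan and Lv, 2008). Another is to constrain the weights. Jagannathan and Ma (2003) found that banning short sales lowers out-of-sample risk. They also found that under this constraint the sample covariance matrix performs about as well as the shrinkage and factor estimators. Brodie \etal\ (2009), DeMiguel \etal\ (2009) and Fan, Zhang and Yu (2008) relaxed the ban to bounds or penalties on a norm of the weights. The last of these papers explained why this works. If the gross exposure $\|w\|_1$ is at most $c$ and each covariance is estimated within $a_n$, then the selected portfolio has excess variance at most $2a_nc^2$. For the sample covariance of $p$ assets over $n$ periods, $a_n$ is of order $\sqrt{(\log p)/n}$, so the errors do not accumulate.

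This is an upper bound for one family of constraints. It does not explain why better estimators add so little, since it does not limit what they could achieve. Nor does it say whether gross exposure is special among the many position limits, sector limits and norm bounds in use. Both questions call for lower bounds that hold for all procedures and all constraints. This paper provides such bounds for convex constraints.

Our first result is that the sample covariance cannot be improved in order of magnitude without structural knowledge of the market. Fix a constraint and a covariance matrix $\Sigma$, and let a competitor know that the true matrix is within sampling error of $\Sigma$, entry by entry. Theorem 1 shows that the competitor cannot guarantee an excess risk of smaller order than that of the sample portfolio at $\Sigma$, apart from a term of order $1/n$. Theorem 2 deduces that the sample portfolio is minimax rate optimal under every convex constraint when only the volatilities are bounded, and identifies the rate.

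Our second result is that gross-exposure constraints are necessary. One can avoid error accumulation by trading only a few fixed funds, by limiting gross exposure, or by combining the two. Theorem 3 shows that there is no other way. Theorem 4 gives the exact rate for every permutation-invariant constraint. It shows that, among such constraints with a given estimation cost, an $L_1$ ball is the largest, up to a factor $\sqrt{\log p}$ in the cost.

The closest earlier work is in the theory of constrained least squares. For $L_1$ balls and simplices, the bound of Greenshtein and Ritov (2004) was sharpened by Bartlett \etal\ (2012), and optimal rates are known (Tsybakov, 2003; Raskutti \etal, 2011). For general convex sets, Lecu\'e and Mendelson (2013) bounded the error of least squares by a fixed point of a local Gaussian width, and our upper bound is a version of theirs. They proved optimality at exponentially high confidence levels. At constant confidence, they require in addition that the width and a metric entropy give the same fixed point. Some condition is needed when the design is fixed: Chatterjee (2014) and Prasadan and Neykov (2024) exhibit convex sets on which least squares is far from the minimax rate, which was characterized by Neykov (2022). We show that no condition on the set is needed when the correlations are unrestricted. Local minimax bounds in stochastic optimization have recently been studied by Yang and Yuan (2026) for linear objectives and by Jiang and Pananjady (2026) for smooth strongly convex ones. We are not aware of an earlier converse of the type of Theorem 3. Its proof adapts the determinant arguments used to compare widths in approximation theory (Pietsch, 1987; Krieg \etal, 2024).

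\section{Portfolio optimization with convex constraints}

\subsection{Constraints and risks}

Let $\bR_1,\dots,\bR_n$ be independent return vectors of $p$ assets with covariance matrix $\Sigma$, which may be singular. We call $\Sigma$ the {\em market}. Upper bounds are proved for sub-Gaussian returns with unknown mean (Condition 1 in the Appendix). Lower bounds are proved for normal returns with mean zero, so they apply to every larger model. Throughout,
$$
 p\ge2,\qquad n\ge2,\qquad \log p\le n .
$$
We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Here and below, constants depend only on the sub-Gaussian parameter in Condition 1. The Euclidean norm is $\|\cdot\|$, its unit ball in $\Real^k$ is $\Ball^k$, and $a\wedge b=\min(a,b)$.

A {\em constraint} is a nonempty compact convex set $W\subset\{w\in\Real^p:w^T\bone=1\}$. No constant depends on the size or shape of $W$. With $S_n$ the sample covariance matrix (divisor $n$), let
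$$
 R(w)=w^T\Sigma w,\qquad R_n(w)=w^TS_nw .
$$
Let $\wo$ minimize $R$ over $W$, and let the {\em sample portfolio} $\hat w$ be any measurable minimizer of $R_n$ over $W$. The oracle risk and the excess risk are
$$
 \Ro=R(\wo),\qquad e_\Sigma(w)=R(w)-\Ro .
$$
We will also control the larger quantity
\begin{equation}
 D_n=\{R(\hat w)-R(\wo)\}+\{R_n(\wo)-R_n(\hat w)\}\ \ge\ e_\Sigma(\hat w).
\end{equation}
Its mean is $E\{R(\hat w)-R_n(\hat w)\}-\Ro/n$. Thus $D_n$ measures the gap between actual and empirical risks that is plotted in Figure 1 of Fan, Zhang and Yu (2008).

A {\em rule} $\tilde w$ is any measurable function of the returns with values in $W$. Optimizing over $W$ with any covariance estimator gives a rule.

\subsection{The sample covariance in a given market}

For a sufficiently large constant $C_0$, define
\begin{equation}
 \calN(\Sigma)=\Big\{\Sigma':\ \Sigma'\succeq\tfrac12\Sigma,\quad
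 |\Sigma'_{ij}-\Sigma_{ij}|\le C_0\sqrt{\Sigma_{ii}\Sigma_{jj}\log(np)/n}\ \mbox{ for all }i,j\Big\}.
\end{equation}
The radius has the order of the usual bound on the largest elementwise error of $S_n$. The first condition says that every portfolio keeps at least half of its variance.

\begin{theorem}
Let $W$ be any constraint and $\Sigma$ any market with $\Ro>0$. Under Condition 1, every rule $\tilde w$ satisfies
$$
 E_\Sigma\Big\{\frac{D_n}{\Ro}\wedge1\Big\}\ \lesssim\
 \sup_{\Sigma'\in\calN(\Sigma)}E_{\Sigma'}\Big\{\frac{e_{\Sigma'}(\tilde w)}{\Ro}\wedge1\Big\}+\frac1n .
$$
On both sides $\Ro$ is the oracle risk under $\Sigma$. On the right the returns are $N(0,\Sigma')$, and the rule may depend on $\Sigma$.
\end{theorem}

Some neighborhood is unavoidable in such a comparison, since the constant rule $\wo$ has no excess risk at $\Sigma$ itself. The theorem makes no assumption on eigenvalues, sparsity, gross exposure or the boundary of $W$. Its errors are relative, so it remains informative when diversification makes $\Ro$ small.

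Theorem 1 also gives a second meaning to the gap between actual and empirical risks. A large gap is usually read as a defect of the sample covariance. The theorem shows that every rule incurs a comparable excess risk in some nearby market. The nearby markets used in the proof contain of the order of $n$ additional weak factors. An exact factor model with few factors excludes such markets, and can therefore do better when it is true. Elementwise knowledge at the level of the sampling error does not exclude them.

\subsection{The minimax rate for an arbitrary constraint}

From now on, assume that $W$ contains a portfolio without short positions. Let
$$
 \calS=\{\Sigma\succeq0:\ \Sigma_{jj}\le1\mbox{ for all }j\}
$$
be the markets with bounded volatilities. Holding a fixed no-short-sale portfolio gives variance at most one in all of them, so we cap the loss at one. The minimax excess risk for normal returns and the worst excess risk of the sample portfolio are
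\begin{equation}
 M_n(W)=\inf_{\tilde w}\sup_{\Sigma\in\calS}E\{e_\Sigma(\tilde w)\wedge1\},\qquad
 \hat M_n(W)=\sup E\{e_\Sigma(\hat w)\wedge1\}.
\end{equation}
The second supremum is over all distributions that satisfy Condition 1 with $\Sigma\in\calS$.

We also consider an easier problem, in which the constraint is known to be right and the investor may nevertheless violate it. Define $M_n^0(W)$ like $M_n(W)$, with two changes: the rules need only satisfy $\tilde w^T\bone=1$, and the markets are restricted to those for which $W$ contains a global minimum variance portfolio. Clearly $M_n^0\le M_n\le\hat M_n$.

The rate depends on how many factors the constraint allows one to hedge. Define the {\em hedging radius}
\begin{equation}
 \rho_k(W)=\sup\big\{\rho\ge0:\ BW\supset\rho\,\Ball^k\mbox{ for some }k\times p\mbox{ matrix }B\mbox{ with columns in }\Ball^k\big\}.
\end{equation}
The columns of $B$ are factor loadings, and $Bw$ is the factor exposure of the portfolio $w$.

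\begin{theorem}
For every such constraint $W$,
\begin{equation}\label{b1}
 M_n(W)\ \le\ \hat M_n(W)\ \lesssim\ M_n(W)+\frac1n .
\end{equation}
Moreover, with $H_n(W)=\max_{1\le k\le n}\min\{k/n,\ \rho_k^2(W)\}$,
\begin{equation}\label{b2}
 H_n(W)\ \lesssim\ M_n^0(W)\ \le\ \hat M_n(W)\ \lesssim\ H_n(W)+\frac{\log p}{n}.
\end{equation}
\end{theorem}

Inequality (\ref{b1}) is a minimax form of the finding of Jagannathan and Ma (2003), valid for all convex constraints. By (\ref{b2}), the worst-case estimation cost is of the same order whether the constraint is right or wrong, up to $(\log p)/n$. Up to that term, all lower bounds below also apply to rules that leave $W$.

\subsection{Connection with constrained regression}

Consider independent observations $Y_t=X_t^T\beta+\varepsilon_t$, where $X_t\sim N(0,\Sigma)$ and $\varepsilon_t\sim N(0,1)$ are independent. Let $\hat\beta$ be the least-squares estimator over a set $K$, and let $L(b)=\|\Sigma^{1/2}(b-\beta)\|^2\wedge1$.

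\begin{corollary}
For every nonempty compact convex set $K\subset\Real^p$,
$$
 \sup_{\Sigma\in\calS,\,\beta\in K}EL(\hat\beta)\ \lesssim\
 \sup_{\Sigma\in\calS}\ \inf_{\tilde\beta}\ \sup_{\beta\in K}EL(\tilde\beta)+\frac{\log p}{n},
$$
where the infimum is over all estimators with values in $\Real^p$.
\end{corollary}

This agrees with the counterexamples cited in the introduction. Least squares can be far from optimal for a particular design. But whenever its error is well above $(\log p)/n$, there is another design in $\calS$ for which every estimator has a comparable error on the same set $K$.

\section{Necessity of gross-exposure constraints}

\subsection{Funds and residual exposure}

Large gross exposure need not be harmful. Positions of any size in $k$ fixed funds involve only $k$ parameters. We therefore measure the exposure that remains after the best $k$ funds are netted out:
\begin{equation}
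 c_k(W)=\inf_{\dim F\le k}\ \max_{w\in W}\ \min_{f\in F}\|w-f\|_1,\qquad k=0,1,\dots,
\end{equation}
where $F$ ranges over linear subspaces of $\Real^p$. This is the Kolmogorov width of $W$ in the $L_1$ norm. In particular, $c_0(W)$ is the largest gross exposure in $W$.

\begin{theorem}
For every constraint $W$ containing a no-short-sale portfolio,
\begin{equation}\label{c1}
 1\wedge\min_{k\ge0}\Big\{\frac kn+\Big(\frac{c_k(W)}{n}\Big)^{2/3}\Big\}
 \ \lesssim\ M_n(W)+\frac1n\ \lesssim\
 \min_{k\ge0}\Big\{\frac{k+1}n+c_k(W)\sqrt{\frac{\log p}{n}}\Big\}.
\end{equation}
\end{theorem}

The lower bound is the converse announced in the introduction. Suppose that some rule has expected excess risk at most $\epsilon$ in all markets of $\calS$, where $\epsilon\ge1/n$ is below a small constant. Then there are $O(n\epsilon)$ funds such that every admissible portfolio is a combination of these funds plus a position with gross exposure $O(n\epsilon^{3/2})$. Neither bound involves $p$.

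For the next statement, let $W_p$ be a sequence of constraints as in Theorem 3, with $p\to\infty$.

\begin{corollary}
The following are equivalent.
\begin{enumerate}
\item[(a)] $M_n(W_p)\to0$ for some sample sizes $n\le(\log p)^{O(1)}$.
\item[(b)] $c_k(W_p)\le(\log p)^{O(1)}$ for some $k\le(\log p)^{O(1)}$.
\item[(c)] $\hat M_n(W_p)\le(\log p)^{O(1)}/\sqrt n$, uniformly in $n$.
\end{enumerate}
\end{corollary}

By (\ref{c1}), with $o(n)$ funds, a residual exposure $o(\sqrt{n/\log p})$ is sufficient for consistency and a residual exposure $o(n)$ is necessary. Neither exponent can be improved. The upper bound is attained by the constraint $\|w\|_1\le c$ when $p\ge n^2$ and $1\le c\le\sqrt{n/\log p}$; see \S3.3. The lower bound is attained by a menu of dense long-short strategies, few of which can be volatile in any one market.

\begin{proposition}
Let $p\ge2n$ be even and sufficiently large, and let $1\le c\le n$. There is a constraint $W$ containing the equally weighted portfolio such that $c_k(W)\asymp c$ for all $k\le p/400$ and $M_n(W)+1/n\asymp(c/n)^{2/3}$.
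\end{proposition}

\subsection{Constraints that treat the assets symmetrically}

Many constraints in use do not change when the assets are relabeled. By convexity, such a constraint contains the equally weighted portfolio $\bar w=\bone/p$. Let $|x|_{(1)}\ge\dots\ge|x|_{(p)}$ be the ordered absolute entries of a vector $x$. For $1\le k\le p$, put
\begin{equation}
 \|x\|_{[k]}=\sum_{j=1}^p|x|_{(j)}\sqrt{\log\frac{ep}{\max(j,k)}},\qquad
 s_k(W)=\max_{w\in W}\|w-\bar w\|_{[k]} .
\end{equation}
This is a sorted $L_1$ norm of the kind used by Bellec \etal\ (2018). It lies between $\|x\|_1$ and $\|x\|_1\sqrt{\log(ep)}$.

\begin{theorem}
If $W$ is invariant under permutations of the assets, then
$$
 M_n(W)+\frac1n\ \asymp\ \hat M_n(W)+\frac1n\ \asymp\
 \min\Big\{1,\ \frac pn,\ \min_{1\le k\le p}\Big(\frac kn+\frac{s_k(W)}{\sqrt n}\Big)\Big\}.
$$
\end{theorem}

To see what this means for the choice of a constraint, suppose that $\epsilon=M_n(W)+1/n$ is below a small constant times $1\wedge(p/n)$. Theorem 4 gives $d=\max_{w\in W}\|w-\bar w\|_1\lesssim\epsilon\sqrt n$. The $L_1$ ball
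$$
 W'=\{w:\ w^T\bone=1,\ \|w-\bar w\|_1\le d\}
$$
contains $W$, so its oracle risk is no larger in any market. By Theorem 4 again, $\hat M_n(W')\lesssim\epsilon\sqrt{\log p}$. Thus every feature of a symmetric constraint other than its gross exposure around $\bar w$ can be dropped, at the price of a factor $\sqrt{\log p}$.

\subsection{Examples}

The table evaluates Theorem 4 for three standard constraints. Each is combined with $w^T\bone=1$, and the last column is to be capped at $1\wedge(p/n)$.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}\hline
Constraint & Order of $s_k(W)$ & Order of $M_n(W)+1/n$\\ \hline
$\|w\|_1\le c$, \ $c\ge1$ & $c\sqrt{\log(ep/k)}$ & $c\sqrt{\log\{e+p/(c\sqrt n)\}/n}$\\
$0\le w_j\le b$, \ $2/p\le b\le1$ & $\sqrt{\log\{ep(b\wedge k^{-1})\}}$ & $\sqrt{\log\{e+p(b\wedge n^{-1/2})\}/n}$\\
$\|w-\bar w\|\le\delta$ & $\delta\sqrt p$ & $1/n+\delta\sqrt{p/n}$\\ \hline
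\end{tabular}
\end{center}

The first row agrees with the known rate for $L_1$-constrained regression, and is linear in $c$. The second is the no-short-sale constraint with position limits used by Jagannathan and Ma (2003). Such limits affect the minimax rate only through the logarithm, which disappears when $b$ is of order $1/p$. The third is the Euclidean constraint of DeMiguel \etal\ (2009). Its cost is determined by the gross exposure $\delta\sqrt p$ that it permits.

\section{Conclusion}

When only volatilities are bounded, the constraint determines the order of the estimation cost of a portfolio, and the sample covariance attains that order. The cost can be made small with polylogarithmically many observations exactly when the constraint bounds gross exposure outside a few funds. The sufficient condition of Fan, Zhang and Yu (2008) is therefore also necessary in this sense.

These statements concern orders of magnitude. They leave room for gains by constant factors, which matter in practice, and for larger gains under a correct structural model. The upper bounds assume independent sub-Gaussian returns. Convexity is used in both directions, so constraints on the number of assets are not covered.

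\newpage
\begin{center}\Large\bf Appendix A: Conditions and Proofs\end{center}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\noindent{\bf Condition 1.} $\bR_t=\mu+\Sigma^{1/2}z_t$, where the $z_t$ are independent and identically distributed with mean zero and covariance $I$. For a fixed $\kappa\ge2$ and all unit vectors $x$, $E\exp\{(x^Tz_t)^2/\kappa^2\}\le2$. Normal returns satisfy this condition.

\medskip
Below, $g$ is a standard normal vector and $G$ is a matrix with independent $N(0,1)$ entries. Besides standard concentration and testing inequalities, we use the following published results.

\medskip
\noindent{\bf Fact 1} (the matrix deviation inequality and Talagrand's comparison inequality; Vershynin, 2018, \S9.1 and \S8.6). Let $U\subset\rho\,\Ball^p$, $s\ge0$ and $\bar z=n^{-1}\sum_tz_t$. Under Condition 1, with probability at least $1-4e^{-s^2}$,
$$
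 \sup_{x\in U}\Big|\Big\{\frac1n\sum_t(x^Tz_t)^2\Big\}^{1/2}-\|x\|\Big|+\sup_{x\in U}|x^T\bar z|
 \ \lesssim\ \frac{E\sup_{x\in U}|g^Tx|+s\rho}{\sqrt n}.
$$

\noindent{\bf Fact 2} (the Dvoretzky--Milman theorem; Vershynin, 2018, \S11.3). There is a universal constant $C_2\ge2$ with the following property. Let $T\subset r\Ball^p$ be compact and convex with $0\in T$, and let $\omega=E\max_{x\in T}g^Tx$. If $\omega\ge C_2r\sqrt k$ and $G$ is $k\times p$, then $GT\supset(\omega/2)\Ball^k$ with probability at least $0.99$.

\medskip
\noindent{\bf Fact 3} (Khatri, 1967; \v Sid\'ak, 1967). If $\Gamma$ is convex and symmetric about zero, then $P(g\in\Gamma,\ |g^Tx|\le a)\ge P(g\in\Gamma)P(|g^Tx|\le a)$ for all $x$ and $a$.

\medskip
\noindent{\bf Fact 4} (Warren, 1968). At points where none of them vanishes, $N$ real quadratic polynomials in $\ell\le N$ variables have at most $(8eN/\ell)^\ell$ sign patterns.

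\medskip
We now introduce the quantity that links the upper and lower bounds. Let $V=\Sigma^{1/2}$, with columns $v_1,\dots,v_p$, and define
$$
 T_r=\{V(w-\wo):\ w\in W,\ e_\Sigma(w)\le r^2\},\qquad \omega(r)=E\max_{x\in T_r}g^Tx .
$$
Any factorization $\Sigma=V^TV$ gives the same $\omega$. With $x=V(w-\wo)$, the first-order condition at $\wo$ gives
\begin{equation}\label{A1}
 e_\Sigma(w)=\|x\|^2+2(V\wo)^Tx\ \ge\ \|x\|^2 .
\end{equation}
Hence $T_r$ is a compact convex subset of $r\Ball^p$ that contains zero. For $\tau>0$, put
\begin{equation}\label{A2}
 r_n(\Sigma,\tau)=\max\{r\in[0,\tau]:\ A\tau\,\omega(r)\ge\sqrt n\,r^2\},\qquad
 \psi_n=\sup_{\Sigma\in\calS}r_n^2(\Sigma,1).
\end{equation}
The constant $A\ge1$ is fixed in the proof of Lemma 1. The maximum exists because $\omega$ is nondecreasing. For $a,b\ge0$, the definition gives
\begin{eqnarray}
 \omega(r)\le a+br\mbox{ for all }r &\Longrightarrow& r_n^2(\Sigma,1)\lesssim a/\sqrt n+b^2/n,\label{A3}\\
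 \omega(r)\ge a\wedge(br)\mbox{ for all }r &\Longrightarrow& r_n^2(\Sigma,1)\ge\min\{1,\ a/\sqrt n,\ b^2/n\}.\label{A4}
\end{eqnarray}

Theorem 1 follows from two lemmas. The first uses the isomorphic method, as in Lecu\'e and Mendelson (2013).

\begin{lemma}
If $\tau>0$ and $\tau^2\ge\Ro$, then $E(D_n\wedge\tau^2)\le r_n^2(\Sigma,\tau)+C\tau^2/n$.
\end{lemma}

\noindent{\em Proof of Lemma 1.} Fix $r$ with $r_n(\Sigma,\tau)<r\le\tau$ and $s=r\sqrt n/(A\tau)-1\ge0$. Let $b=(r/\tau)V\wo$, so that $\|b\|\le r$, and let $U=T_r\cup(T_r+b)\subset2r\Ball^p$. Since $0\in T_r$, we have $b\in U$ and $E\sup_U|g^Tx|\le2\omega(r)+r$.

Let $Z$ be the sample covariance matrix of the $z_t$, so that $S_n=VZV$ and $x^TZx=n^{-1}\sum_t(x^Tz_t)^2-(x^T\bar z)^2$. By Fact 1 there is a constant $C_1\ge1$, not depending on $A$, such that with probability at least $1-4e^{-s^2}$,
$$
 \sup_{x\in U}\big|\sqrt{x^TZx}-\|x\|\big|\ \le\ \eta:=C_1\{\omega(r)+(1+s)r\}/\sqrt n .
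$$
Take $A=80C_1$. By (\ref{A2}) and the choice of $s$, $\eta\le r^2/(40\tau)\le r$. On this event, $q(x)=x^T(Z-I)x$ satisfies $|q(x)|\le5r\eta$ on $U$. For $w\in W$ with $e_\Sigma(w)\le r^2$ and $x=V(w-\wo)$,
$$
 \Delta(w):=R_n(w)-R_n(\wo)-e_\Sigma(w)=q(x)+\frac\tau r\{q(x+b)-q(x)-q(b)\}.
$$
Therefore $|\Delta(w)|\le20\tau\eta\le r^2/2$.

In particular, $R_n(w)>R_n(\wo)$ whenever $e_\Sigma(w)=r^2$. By convexity, $R_n\le R_n(\wo)$ on the segment from $\wo$ to $\hat w$. Hence $e_\Sigma(\hat w)<r^2$, and $D_n=-\Delta(\hat w)\le r^2/2$. We have shown that
$$
 P(D_n>r^2)\le4\exp\big[-\{r\sqrt n/(A\tau)-1\}^2\big]
$$
for the stated range of $r$. Substituting this into $E(D_n\wedge\tau^2)=\int_0^\tau2rP(D_n>r^2)\,dr$ proves the lemma.\qed

\medskip
The second lemma reverses the bound. It works with the width directly, without a packing of $W$. We construct a prior under which the risk is affine in a hidden vector $\gamma$. The expected gain from knowing $\gamma$, or an estimate of it, is then a convex function of the length of that vector, and the posterior mean is shorter than $\gamma$.

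\begin{lemma}
If $\tau^2=\Ro>0$, then every rule $\tilde w$ satisfies
$$
 \sup_{\Sigma'\in\calN(\Sigma)}E_{\Sigma'}\{e_{\Sigma'}(\tilde w)\wedge\tau^2\}+\tau^2/n\ \gtrsim\ r_n^2(\Sigma,\tau).
$$
\end{lemma}

\noindent{\em Proof of Lemma 2.} By scaling, let $\tau=1$, and write $r=r_n(\Sigma,1)$. Let $k$ be the largest even integer not exceeding $n/(256A^2)$. If $kr^2<1$, then $r^2\lesssim1/n$ and there is nothing to prove. So assume $kr^2\ge1$. Then $k\ge2$ and $k\ge n/(512A^2)$.

Let $u=V\wo$, which is a unit vector, and let $\Pi=I-uu^T$. For $w\in W$, write $Vw=\alpha u+h$ with $h=\Pi Vw$. By (\ref{A1}), $\alpha\ge1$, and $e_\Sigma(w)=\alpha^2-1+\|h\|^2$. If $e_\Sigma(w)\le r^2$, then $0\le\alpha-1\le r^2/2$. Consequently,
\begin{equation}\label{A5}
 E\max_{e_\Sigma(w)\le r^2}g^Th\ \ge\ \omega(r)-r^2/2\ \ge\ \sqrt n\,r^2/(2A).
\end{equation}

{\em Step 1: the prior.} Let $\gamma\in\Real^k$ consist of $k/2$ independent pairs of coordinates, each uniform on the circle of radius $\sqrt2$. Thus $\|\gamma\|^2=k$. Let $G$ be $k\times p$ and independent of $\gamma$. Put
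$$
 \Lambda=G\Pi+\gamma u^T,\qquad \Sigma'=\tfrac12V(I+\Lambda^T\Lambda/k)V\ \succeq\ \tfrac12\Sigma .
$$
Writing $v_j=\alpha_ju+h_j$ with $h_j=\Pi v_j$, we have
$$
 2(\Sigma'_{ij}-\Sigma_{ij})=\Big\{\frac{(Gh_i)^TGh_j}{k}-h_i^Th_j\Big\}+\frac{\alpha_i\gamma^TGh_j+\alpha_j\gamma^TGh_i}{k}.
$$
The first term is a centered average of $k$ independent products of normal variables. Given $\gamma$, the second is normal with mean zero and variance at most $4\Sigma_{ii}\Sigma_{jj}/k$. Recall that $k\asymp n$ and $\log(np)\le2n$. Bernstein's inequality and a union bound give, for $C_0$ large,
\begin{equation}\label{A6}
 P\{\Sigma'\notin\calN(\Sigma)\}\le1/n .
\end{equation}

{\em Step 2: the value of knowing $\gamma$.} For $x\in\Real^k$, define
$$
 Q_x(w)=\alpha^2+\frac{\|h\|^2}2+\frac{\|Gh\|^2}{2k}+\frac{\alpha\,x^TGh}{k},\qquad
 \Psi(x)=1-\min_{w\in W}Q_x(w).
$$
Since $\|\gamma\|^2=k$, we have $w^T\Sigma'w=Q_\gamma(w)$. The function $\Psi$ is a maximum of affine functions, so it is convex. It is nonnegative because $Q_x(\wo)=1$, and $\Psi(0)=0$ because $\alpha\ge1$. By rotation invariance of $G$, the mean of $\Psi(x)$ for fixed $x$ is a function $\phi(\|x\|)$. This function is convex with $\phi(0)=0$, so
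\begin{equation}\label{A7}
 \phi(a)\le(a/\sqrt k)\,\phi(\sqrt k),\qquad 0\le a\le\sqrt k .
\end{equation}

We claim that $\phi(\sqrt k)\ge r^2/8$. Fix $\gamma$. The vector $g=-G^T\gamma/\sqrt k$ is standard normal and is independent of $(I-\gamma\gamma^T/k)G$. Let $w$ be a function of $g$ such that $\xi=g^Th/\sqrt k$ lies in $[0,1]$. Then $E(\|Gh\|^2\mid g)=k\xi^2+(k-1)\|h\|^2$, and hence
\begin{equation}\label{A8}
 E\{Q_\gamma(w)\mid g\}\ \le\ \alpha^2+\|h\|^2+\xi^2/2-\alpha\xi\ \le\ 1+e_\Sigma(w)-\xi/2 .
\end{equation}
Let $w_g$ maximize $g^Th/\sqrt k$ subject to $e_\Sigma(w)\le r^2$, and let $\xi_g$ be the maximum. By (\ref{A5}), $E\xi_g\ge8r^2$. As a function of $g$, $\xi_g$ is $(r/\sqrt k)$-Lipschitz, so its variance is at most $r^2/k\le r^4$. Thus $\xi_g\ge4r^2$ with probability at least $1/2$.

On that event take $w=\wo+\lambda(w_g-\wo)$ with $\lambda=1\wedge\xi_g^{-1}$. Then $\xi=\xi_g\wedge1\ge r^2$, and convexity gives $e_\Sigma(w)\le\lambda r^2\le\xi/4$. By (\ref{A8}), $E\{\Psi(\gamma)\mid g\}\ge r^2/4$ on the event. Since $\Psi\ge0$ elsewhere, the claim follows.

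{\em Step 3: what the data reveal.} Let $z_t\in\Real^p$ and $f_t\in\Real^k$ be independent standard normal vectors, independent of $(G,\gamma)$. Returns with law $N(0,\Sigma')$ can be generated as
$$
 \bR_t=\frac{V}{\sqrt2}\Big(z_t+\frac{\Lambda^Tf_t}{\sqrt k}\Big)
 =\frac{V}{\sqrt2}\Big(\Pi z_t+\frac{\Pi G^Tf_t}{\sqrt k}+y_tu\Big),\qquad
 y_t=u^Tz_t+\frac{\gamma^Tf_t}{\sqrt k}.
$$
They are functions of $\mathcal D=\{G,(\Pi z_t,f_t,y_t)_{t\le n}\}$. The variables $G$ and $(\Pi z_t)$ are jointly independent of $\gamma$ and $(f_t,y_t)$. So the posterior mean $m=E(\gamma\mid\mathcal D)$ depends only on $(f_t,y_t)_{t\le n}$ and is independent of $G$.

Rotate one pair of coordinates of $\gamma$ by the fixed angle that moves it a distance $\delta=\sqrt{k/n}$. This preserves the prior. The two laws of $(f_t,y_t)_{t\le n}$ have Kullback--Leibler divergence $n\delta^2/(2k)=1/2$, so their total variation distance is at most $1/2$. By Le Cam's two-point bound, any estimator of that pair has mean squared error at least $\delta^2/8$ on average over the two laws. Integrating over the prior and summing over the pairs gives $k-E\|m\|^2=E\|\gamma-m\|^2\ge k^2/(16n)$. Therefore
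\begin{equation}\label{A9}
 E\|m\|/\sqrt k\ \le\ 1-k/(32n).
\end{equation}

Let $w^*\in W$ be any function of $\mathcal D$. Since $Q_x$ is affine in $x$, we have $E\{Q_\gamma(w^*)\mid\mathcal D\}=Q_m(w^*)\ge1-\Psi(m)$. The oracle risk under $\Sigma'$ is $1-\Psi(\gamma)$. Using the independence of $m$ and $G$, and then (\ref{A7}) and (\ref{A9}),
\begin{equation}\label{A10}
 Ee_{\Sigma'}(w^*)\ \ge\ \phi(\sqrt k)-E\phi(\|m\|)\ \ge\ \frac{k}{32n}\cdot\frac{r^2}8\ \gtrsim\ r^2 .
\end{equation}

{\em Step 4: capping the loss.} We have $|\alpha\gamma^TGh|/k\le\alpha\|Gh\|/\sqrt k\le Q_0(w)/\sqrt2$, so $Q_0/4\le Q_\gamma\le2Q_0$. Put $w^*=\tilde w$ if $Q_0(\tilde w)\le4$ and $w^*=\wo$ otherwise. In the second case $Q_\gamma(\tilde w)>1=Q_\gamma(\wo)$. In both cases $Q_\gamma(w^*)\le8$. Hence $e_{\Sigma'}(w^*)\le8\{e_{\Sigma'}(\tilde w)\wedge1\}$. By (\ref{A10}), the prior average of $E_{\Sigma'}\{e_{\Sigma'}(\tilde w)\wedge1\}$ is $\gtrsim r^2$. By (\ref{A6}), markets outside $\calN(\Sigma)$ contribute at most $1/n$ to this average.\qed

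\bigskip
\noindent{\em Proof of Theorem 1.} Combine Lemmas 1 and 2 with $\tau^2=\Ro$.\qed

\bigskip
\noindent{\em Proof of Theorem 2.} For $\Sigma\in\calS$ we have $\Ro\le1$, so Lemma 1 gives $\hat M_n\le\psi_n+C/n$.

Given $\Sigma\in\calS$, let $\Sigma^+=\Sigma+(1-\Ro)\bone\bone^T$. Because $w^T\bone=1$ on $W$, this market has oracle risk one and the same excess risk function as $\Sigma$. Because $(w-\wo)^T\bone=0$, it also has the same function $\omega$. Hence $r_n(\Sigma^+,1)=r_n(\Sigma,1)$. All diagonal entries of matrices in $\calN(\Sigma^+)$ are at most $C_3=2(1+\sqrt2C_0)$. Dividing the returns by $\sqrt{C_3}$ therefore maps $\calN(\Sigma^+)$ into $\calS$ and divides excess risks by $C_3$. Lemma 2 now yields $r_n^2(\Sigma,1)\lesssim M_n+1/n$. This proves (\ref{b1}), in the stronger form
\begin{equation}\label{A11}
 M_n+1/n\ \asymp\ \hat M_n+1/n\ \asymp\ \psi_n+1/n .
\end{equation}

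For the upper bound in (\ref{b2}), fix $\Sigma\in\calS$, and let $r=r_n(\Sigma,1)$ and $k=\lfloor nr^2/(AC_2)^2\rfloor\le n$. If $k<\log(2p)$, then $r^2\lesssim(\log p)/n$. Otherwise $k\asymp nr^2$ and $\omega(r)\ge\sqrt n\,r^2/A\ge C_2r\sqrt k$. By Fact 2, $GT_r\supset r\sqrt k\,\Ball^k$ with probability at least $0.99$. Also $P(\|Gv\|>3\sqrt k)\le e^{-2k}$ when $\|v\|\le1$, and $(p+1)e^{-2k}\le1/2$. So some realization of $G$ satisfies the inclusion and maps each of $v_1,\dots,v_p,V\wo$ into $3\sqrt k\,\Ball^k$. The matrix
$$
 B=G(V-V\wo\bone^T)/(6\sqrt k)
$$
has columns in $\Ball^k$, and $BW\supset(r/6)\Ball^k$. Hence $H_n\gtrsim r^2$. It follows that $\psi_n\lesssim H_n+(\log p)/n$, and (\ref{A11}) gives the bound.

For the lower bound, let $k\le n$ and let $B$ have columns in $\Ball^k$ with $BW\supset\rho\,\Ball^k$. Put $\delta=(\rho/\sqrt k)\wedge n^{-1/2}$. Every $\theta\in\{-\delta,\delta\}^k$ has $\|\theta\|\le\rho\wedge1$. With independent standard normal $f_t\in\Real^k$ and $\varepsilon_t$, consider the returns
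$$
 \bR_t=(B^Tf_t-y_t\bone)/3,\qquad y_t=\theta^Tf_t+\varepsilon_t .
$$
Each asset has variance at most $5/9$. A portfolio with $w^T\bone=1$ has risk $(\|Bw-\theta\|^2+1)/9$. So $W$ contains a global minimum variance portfolio, and the excess risk is $\|Bw-\theta\|^2/9$.

For a rule with $\tilde w^T\bone=1$, let $\tilde\theta$ be the projection of $B\tilde w$ onto $[-\delta,\delta]^k$. Then $\|\tilde\theta-\theta\|^2\le\|B\tilde w-\theta\|^2\wedge4$, so the capped loss is at least $\|\tilde\theta-\theta\|^2/9$. Changing one sign of $\theta$ changes the law of $(f_t,y_t)_{t\le n}$ by Kullback--Leibler divergence $2n\delta^2\le2$. Assouad's lemma gives $\max_\theta E\|\tilde\theta-\theta\|^2\gtrsim k\delta^2=\rho^2\wedge(k/n)$. Hence $M_n^0\gtrsim H_n$.\qed

\bigskip
\noindent{\em Proof of Corollary 1.} The proof of Lemma 1 does not use $w^T\bone=1$, and it applies equally to the uncentered second moment matrix. Apply it to the vectors $(Y_t,X_t)$ and the set $\{(1,-b):b\in K\}$. The oracle risk is one, and $T_r$ is isometric to $\Sigma^{1/2}(K-\beta)\cap r\Ball^p$. Thus $EL(\hat\beta)\le r^2+C/n$, where $r$ is given by (\ref{A2}) with $\tau=1$.

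Unless $r^2\lesssim(\log p)/n$, the preceding proof gives $k\asymp nr^2$ and a matrix $B=G\Sigma^{1/2}/(3\sqrt k)$ with columns in $\Ball^k$ such that $B(K-\beta)\supset(r/3)\Ball^k$. Use the design $X_t=B^Tf_t$, whose covariance belongs to $\calS$. For $\theta$ in the hypercube above with $\rho=r/3$, choose a coefficient $\beta_\theta\in K$ with $B(\beta_\theta-\beta)=\theta$. Then $Y_t-X_t^T\beta=\theta^Tf_t+\varepsilon_t$, and the loss is $\|B(\tilde\beta-\beta)-\theta\|^2\wedge1$. The same application of Assouad's lemma gives a lower bound of order $r^2$.\qed

\bigskip
The next lemma turns a large residual exposure into a difficult market. It is related to the bounds of Krieg \etal\ (2024) on Kolmogorov widths by geometric means of Hilbert widths. Here we need a bound at a single index, in a market where a member of $W$ is riskless.

\begin{lemma}
For every integer $m\ge1$, \ $\psi_n\gtrsim\min\{1,\ m/n,\ c_{2m}(W)/\sqrt{mn}\}$.
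\end{lemma}

\noindent{\em Proof of Lemma 3.} We may assume $c=c_{2m}(W)>0$. Let $d_0=1$, and let $d_j$ be the maximum of $|\det(Y^TU)|$ over $p\times j$ matrices $Y$ with entries in $[-1,1]$ and $U$ with columns in $W$.

We first show that $d_{j+1}\ge c\,d_j$ for $j<2m$. For $j=0$ this holds because $d_1=c_0(W)$. Suppose that $d_j>0$ is attained at $(Y,U)$. Appending columns $y$ and $w$ multiplies the determinant by
$$
 y^T\{w-U(Y^TU)^{-1}Y^Tw\}.
$$
Its maximum over $y\in[-1,1]^p$ is at least the $L_1$ distance from $w$ to the column space of $U$. For some $w\in W$ that distance is at least $c_j(W)\ge c$. This proves the inequality, and so $d_{2m}\ge c^md_m>0$.

Let $(Y,U)$ attain $d_{2m}$, and put $J=(Y^TU)^{-1}$. Every $m\times m$ minor of $Y^TU$ is at most $d_m$ in absolute value. By Jacobi's formula for complementary minors, every $m\times m$ minor of $J$ is at most $d_m/d_{2m}\le c^{-m}$ in absolute value. The matrix of these minors has order $\binom{2m}m\le4^m$, and its operator norm is the product of the $m$ largest singular values of $J$. Hence the $m$th largest singular value of $J$ is at most $4/c$.

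The left singular vectors of $J$ with indices $m,\dots,2m$ span a space of dimension $m+1$. Let $\Pi$ be the orthogonal projection onto an $m$-dimensional subspace of it that is orthogonal to $\bone\in\Real^{2m}$. Then $\Pi J$ has operator norm at most $4/c$, so
$$
 B=\frac{c}{4\sqrt{2m}}\,\Pi JY^T
$$
has columns of norm at most one. Thus $\Sigma=B^TB\in\calS$, and $BU=c\,\Pi/(4\sqrt{2m})$.

For $x\in[-1,1]^{2m}$ with average entry $\bar x$, the portfolio
$$
 w^x=\frac1{2m}\,U\Big(\bone+\frac{x-\bar x\bone}2\Big)
$$
is a convex combination of the columns of $U$, so it lies in $W$. Since $\Pi\bone=0$, we have $Bw^x=\rho\,\Pi x/\sqrt{2m}$ with $\rho=c/(16m)$. In particular $Bw^0=0$, so $\Ro=0$ and $e_\Sigma(w^x)\le\rho^2$. Moreover,
$$
 E\max_xg^TBw^x=\frac{\rho}{\sqrt{2m}}E\|\Pi g\|_1=\frac{\rho}{\sqrt{\pi m}}\sum_j\sqrt{\Pi_{jj}}\ \ge\ \rho\sqrt{m/\pi},
$$
because $0\le\Pi_{jj}\le1$ and $\sum_j\Pi_{jj}=m$. Shrinking the cube when $r<\rho$ gives $\omega(r)\ge(\rho\wedge r)\sqrt{m/\pi}$ for all $r$. Now apply (\ref{A4}).\qed

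\bigskip
\noindent{\em Proof of Theorem 3.} By (\ref{A11}), it suffices to bound $\epsilon=\psi_n+1/n$. Let $\eta\in(0,1]$ be the constant implicit in Lemma 3. If $\epsilon\ge\eta$, the lower bound holds. Otherwise take $m=\lceil n\epsilon/\eta\rceil\asymp n\epsilon$. Both $\eta$ and $\eta m/n$ exceed $\psi_n$, so Lemma 3 forces $\eta\,c_{2m}(W)/\sqrt{mn}\le\epsilon$. With $k=2m$, this gives $k\lesssim n\epsilon$ and $c_k(W)\lesssim n\epsilon^{3/2}$, which is the lower bound.

For the upper bound, let $c>c_k(W)$ and choose $F$ with $\dim F\le k$ such that $W$ is within $L_1$ distance $c$ of $F$. For $w\in W$, write $w-\wo=f+d$ with $f\in F$ and $\|d\|_1\le2c$. Given $\Sigma\in\calS$, let $\Pi$ be the orthogonal projection onto $VF$. If $x=V(w-\wo)\in T_r$, then
$$
 g^Tx=g^T\Pi x+g^T(I-\Pi)Vd\ \le\ r\|\Pi g\|+2c\max_j|g^T(I-\Pi)v_j| .
$$
Hence $\omega(r)\le r\sqrt k+2c\sqrt{2\log(2p)}$, and (\ref{A3}) completes the proof.\qed

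\bigskip
\noindent{\em Proof of Corollary 2.} Assume (a). Since $M_n$ is nonincreasing in $n$, we may take $n\ge\log p$. For large $p$, the lower bound in (\ref{c1}) gives $k\le n$ with $c_k(W_p)\le n$, which is (b). If (b) holds, then (\ref{b1}) and the upper bound in (\ref{c1}) give (c) for $n\ge\log p$. For smaller $n$, (c) holds because the loss is at most one. Finally, (c) implies (a) because $M_n\le\hat M_n$.\qed

\bigskip
The remaining upper bounds use a simple consequence of Gaussian concentration.

\begin{lemma}
Suppose that $\Gamma$ is closed, $P(g\in\Gamma)\ge e^{-\ell}$, and $y^Tx\le a$ for all $y\in\Gamma$ and $x\in T_r$. Then $\omega(r)\le a+r\sqrt{2\ell}$.
\end{lemma}

\noindent{\em Proof of Lemma 4.} Let $\zeta$ be the distance from $g$ to $\Gamma$. Then $\max_{x\in T_r}g^Tx\le a+r\zeta$. Since $\zeta$ is a 1-Lipschitz function of $g$, we have $e^{-\ell}\le P(\zeta=0)\le\exp\{-(E\zeta)^2/2\}$.\qed

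\bigskip
\noindent{\em Proof of Proposition 1.} Let $q=p/2$, and let $H$ be a $q\times q$ matrix of independent random signs. We use the counting argument of Alon \etal\ (1985). Put $k_0=\lfloor q/200\rfloor$. The entries of a $q\times q$ matrix of rank at most $k_0$ are quadratic polynomials in $2k_0q$ variables. Zero entries can be removed by perturbing these variables without changing the other signs. By Fact 4, such matrices have at most $(4eq/k_0)^{2k_0q}\le e^{q^2/10}$ sign patterns without zeros. The matrix $H$ agrees with a given pattern in at least $3q^2/4$ entries with probability at most $e^{-q^2/8}$. Also, the operator norm of $H$ is $O(\sqrt q)$ with probability tending to one. For large $q$ we can therefore fix $H$ with this norm bound such that every matrix of rank at most $k_0$ fails to have the sign of $H$ in at least $q^2/4$ entries.

Let $X$ be the $p\times q$ matrix obtained by stacking $H/p$ on $-H/p$. Its columns $x_i$ sum to zero and have $\|x_i\|_1=1$. Define
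$$
 W=\bar w+c\,\mathrm{conv}\{\pm x_1,\dots,\pm x_q\}.
$$
Clearly $c_k(W)\le c+1$. If $W$ is within $L_1$ distance $\delta$ of a subspace of dimension at most $k_0$, so is each $cx_i$, being half the difference of two members of $W$. Then the upper block of $cX$ is approximated by a matrix of rank at most $k_0$ with total absolute error at most $q\delta$. This error is at least $(q^2/4)(c/p)$. Hence $c_k(W)\ge c/8$ for $k\le k_0$. Since $p\ge2n$ and $c\le n$, Theorem 3 gives $M_n+1/n\gtrsim(c/n)^{2/3}$.

For $\Sigma\in\calS$, the sum $\sum_i\|Vx_i\|^2$ is at most $\mathrm{tr}(\Sigma)$ times the squared operator norm of $X$, which makes it $O(1)$. Let $\Gamma=\{y:\ 2c|y^TVx_i|\le a\mbox{ for all }i\}$. A standard normal variable lies in $[-s,s]$ with probability at least $\exp(-C/s^2)$ for all $s>0$. By Fact 3, $P(g\in\Gamma)\ge\exp(-C'c^2/a^2)$. Lemma 4 with $a=\sqrt{rc}$ gives $\omega(r)\lesssim\sqrt{rc}$. By (\ref{A2}), $\psi_n\lesssim(c/n)^{2/3}$. Since $1/n\le(c/n)^{2/3}$, the result follows from (\ref{A11}).\qed

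\bigskip
\noindent{\em Proof of Theorem 4.} By (\ref{A11}), it suffices to evaluate $\epsilon=\psi_n+1/n$. For a given $k$, write $s_k=s_k(W)$ and $\lambda_j=[\log\{ep/\max(j,k)\}]^{1/2}$.

We begin with the upper bound. We have $\psi_n\le1$, and $\omega(r)\le r\sqrt p$ gives $\psi_n\lesssim p/n$. For $\Sigma\in\calS$, let
$$
 \Gamma=\Big\{y:\ \sum_j\exp\{(y^Tv_j)^2/4\}\le3p,\quad \max_j|y^Tv_j|\le2\sqrt{\log(ep/k)}\Big\}.
$$
The first condition defines a symmetric convex set, which has Gaussian probability at least $1/2$ by Markov's inequality. Each of the $p$ slabs in the second condition has probability at least $1-k/(2p)$. By Fact 3, $P(g\in\Gamma)\ge e^{-k}/2\ge e^{-2k}$. For $y\in\Gamma$, the $j$th largest of the numbers $|y^Tv_i|$ is at most $2\sqrt{\log(3p/j)}$ and at most $2\sqrt{\log(ep/k)}$, hence at most $3\lambda_j$. So $y^TV(w-\wo)\le6s_k$ for $w\in W$. Lemma 4 gives $\omega(r)\le6s_k+2r\sqrt k$, and (\ref{A3}) yields $\psi_n\lesssim k/n+s_k/\sqrt n$.

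For the lower bound, let $1\le k\le p/4$ and $\Sigma=I-\bone\bone^T/p\in\calS$. Then $\wo=\bar w$, $\Ro=0$ and $Vw=w-\bar w$. Choose $x\in W-\bar w$ with $\|x\|_{[k]}=s_k$ and $x_1\ge\dots\ge x_p$. Let $y$ be obtained from $x$ by replacing its first $k$ entries by their average, and likewise its last $k$ entries. By symmetry and convexity, every permutation $\pi y$ lies in $W-\bar w$. Also
$$
 \|y\|^2\le\|y\|_\infty\|y\|_1\le\|x\|_1^2/k\le s_k^2/k .
$$
Let $m_j$ be the expected $j$th largest of $p$ independent standard normal variables. It is standard that $m_j\gtrsim\sqrt{\log(ep/j)}\ge\lambda_j$ for $j\le p/4$, and that $m_j=-m_{p+1-j}\ge0$ for $j\le p/2$. Put $\delta_j=x_j-x_{p+1-j}$. Since $\lambda_j$ is constant for $j\le k$,
\begin{equation}\label{A12}
 E\max_\pi g^T\pi y=\sum_{j\le p/2}m_j(y_j-y_{p+1-j})\ \gtrsim\ \sum_{j\le p/4}\lambda_j\delta_j .
\end{equation}

Let $\nu$ be a median of the entries of $x$. The positive and negative parts of $x-\nu\bone$ each have at most $p/2$ nonzero entries, and their $j$th largest entries are at most $\delta_j$. As $\lambda_j\delta_j$ is nonincreasing for $j\le p/2$,
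$$
 \|x-\nu\bone\|_{[k]}\le2\sum_{j\le p/2}\lambda_j\delta_j\le6\sum_{j\le p/4}\lambda_j\delta_j .
$$
The average of all permutations of $x-\nu\bone$ is $-\nu\bone$. Hence $\|\nu\bone\|_{[k]}\le\|x-\nu\bone\|_{[k]}$ and $s_k\le2\|x-\nu\bone\|_{[k]}$. So the right side of (\ref{A12}) is at least $s_k/12$. Shrinking $y$ to have norm at most $r$ gives $\omega(r)\gtrsim s_k\wedge(r\sqrt k)$. By (\ref{A4}), there is a constant $\eta\in(0,1]$ such that
$$
 \psi_n\ge\eta\min\{1,\ k/n,\ s_k/\sqrt n\},\qquad 1\le k\le p/4 .
$$
If $\epsilon\ge\eta$, the lower bound holds. Otherwise let $k=\lceil n\epsilon/\eta\rceil\asymp n\epsilon$. If $k>p/4$, then $p/n\lesssim\epsilon$. If $k\le p/4$, the last display forces $\eta s_k/\sqrt n\le\epsilon$, so $k/n+s_k/\sqrt n\lesssim\epsilon$.\qed

\begin{center}\Large\bf References\end{center}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alon, N., Frankl, P. and R\"odl, V. (1985). Geometrical realization of set systems and probabilistic communication complexity. {\em Proc. 26th FOCS}, 277--280.

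Bartlett, P. L., Mendelson, S. and Neeman, J. (2012). $\ell_1$-regularized linear regression: persistence and oracle inequalities. {\em Probab. Theory Related Fields}, 154, 193--224.

Bellec, P. C., Lecu\'e, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. {\em Ann. Statist.}, 46, 3603--3642.

Brodie, J., Daubechies, I., De Mol, C., Giannone, D. and Loris, I. (2009). Sparse and stable Markowitz portfolios. {\em Proc. Natl. Acad. Sci.}, 106, 12267--12272.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. {\em Ann. Statist.}, 42, 2340--2381.

DeMiguel, V., Garlappi, L., Nogales, F. J. and Uppal, R. (2009). A generalized approach to portfolio optimization: improving performance by constraining portfolio norms. {\em Management Sci.}, 55, 798--812.

El Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. {\em Ann. Statist.}, 38, 3487--3566.

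Fan, J., Fan, Y. and Lv, J. (2008). High dimensional covariance matrix estimation using a factor model. {\em J. Econometrics}, 147, 186--197.

Fan, J., Zhang, J. and Yu, K. (2008). Asset allocation and risk assessment with gross exposure constraints for vast portfolios. arXiv:0812.2604.

Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. {\em Bernoulli}, 10, 971--988.

Jagannathan, R. and Ma, T. (2003). Risk reduction in large portfolios: why imposing the wrong constraints helps. {\em J. Finance}, 58, 1651--1683.

Jiang, L. and Pananjady, A. (2026). Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657.

Khatri, C. G. (1967). On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. {\em Ann. Math. Statist.}, 38, 1853--1867.

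Krieg, D., Novak, E. and Ullrich, M. (2024). On the power of adaption and randomization. arXiv:2406.07108.

Lecu\'e, G. and Mendelson, S. (2013). Learning subgaussian classes: upper and minimax bounds. arXiv:1305.4825.

Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. {\em J. Multivariate Anal.}, 88, 365--411.

Markowitz, H. (1952). Portfolio selection. {\em J. Finance}, 7, 77--91.

Neykov, M. (2022). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

Pietsch, A. (1987). {\em Eigenvalues and s-Numbers}. Cambridge University Press.

Prasadan, A. and Neykov, M. (2024). Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. {\em IEEE Trans. Inform. Theory}, 57, 6976--6994.

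\v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. {\em J. Amer. Statist. Assoc.}, 62, 626--633.

Tsybakov, A. B. (2003). Optimal rates of aggregation. {\em Proc. COLT 2003}, 303--313.

Vershynin, R. (2018). {\em High-Dimensional Probability}. Cambridge University Press.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. {\em Trans. Amer. Math. Soc.}, 133, 167--178.

Yang, H. and Yuan, M. (2026). Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.
\par}

\end{document}
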